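# Sharp Limits of Size-Independent Safety in Recursive Satellite Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** A release requirement verified on a small satellite swarm is useful only if it remains valid for a large one. Yoshikado and Takahashi derived a linear recursion for link mismatches during sequential release. On a three-column grid, they observed numerically that the resulting requirement converges with swarm size. This paper determines how far that observation extends within their model. We consider all row-by-row policies with a common nominal drift between consecutive rows and at most $b$ links from each satellite to the preceding row. Let $\alpha$ be the product of $b$, the consensus rate, and the release interval. For $N$ satellites, the worst-case amplification of the nominal drift on a new link tends to $1/(1-\alpha)$ if $\alpha<1$. It grows as $\sqrt{\log N/\log\log N}$ if $\alpha=1$ and as $\log N$ if $\alpha>1$, and both leading constants are found. Hence a nonzero drift can be safe for every such policy and every size exactly when $\alpha<1$. For rows of bounded width, local verification is justified at every gain, which proves the observed convergence. Finally, even when $\alpha<1$ and all new links are safe, an established link can later carry order $\sqrt N$ times the nominal drift. This order is optimal.

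## 1. Introduction

Large distributed apertures can be assembled by releasing small satellites one row at a time. Propellantless actuators have a short range, so each row must still be near its predecessor when its control is activated. The predecessor, however, is already being pulled toward the older part of the swarm. Each new link therefore inherits an error that depends on the whole release history.

Yoshikado and Takahashi [1] expressed this dependence as a recursion on an expanding graph and converted it into a chance constraint on new links. Their simulations suggest that the requirement stops tightening once the swarm is large, so that a local subset suffices for verification. They left other graph structures and the size of that subset for future work.

Related results concern open multi-agent systems. Hendrickx and Martin [2] and Markou [3] treat growing populations with all-to-all interaction and identically distributed arrivals. Monnoyer de Galland and Hendrickx [4] give lower bounds for estimating an average. Franceschelli and Frasca [5] bound a root-mean-square error under a uniform contraction assumption. However, sequential release has drifting arrival states, no uniform contraction rate, and a constraint on each individual link. To our knowledge, no previous result decides when its requirement is independent of swarm size.

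### Contributions and Paper Organization

Three contributions are made for row-by-row policies in the linear model of [1]. First, the worst-case amplification of the nominal drift is determined exactly for each number of rows, and to leading order in the number of satellites. This gives a necessary and sufficient condition for a requirement that is uniform over policies and sizes. Second, for bounded row width, the influence of old rows is shown to decay exponentially. Third, an example shows that safety of new links does not imply safety of established links, and the order of the gap is determined.

Section 2 collects the tools, and Section 3 defines the problem. Section 4 states the results, Section 5 evaluates them, and Section 6 discusses their limits. The appendices contain the proofs.

## 2. Preliminaries

This section fixes notation and recalls two probabilistic facts. Logarithms are natural, and unmarked norms are Euclidean.

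### Graph Notation

For a finite simple graph $\mathcal G_k$ with incidence matrix $E_k$, write $L_k=E_kE_k^\top$ and $L_{e,k}=E_k^\top E_k$. A dagger denotes the pseudoinverse. Link states lie in $\mathbb R^2$, and graph matrices act on the two drift-center coordinates separately.

### Gaussian Safety Bounds

Let $Y$ be a Gaussian vector in $\mathbb R^2$ with covariance at most $v^2I$. Let $\chi_\beta^2=2\log(1/\beta)$ be the chi-square quantile for a risk level $\beta<1/2$. As in [1],

$$\|\mathbb EY\|+\chi_\beta v\le r_c\quad\Longrightarrow\quad \mathbb P(\|Y\|>r_c)\le\beta. \tag{1}$$

Conversely, projection onto the direction of the mean shows that

$$\|\mathbb EY\|>r_c\quad\Longrightarrow\quad\mathbb P(\|Y\|>r_c)\ge 1/2. \tag{2}$$

### The Borel Distribution

Let $\Pi$ be a Poisson process of rate $\alpha$, and define

$$B=\min\{j\ge1:\Pi(j)-j=-1\},\qquad m_n=\mathbb E\min(B,n).$$

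Here $j$ is an integer and $\min\emptyset=\infty$. The variable $B$ has the Borel distribution [6]:

$$\mathbb P(B=j)=e^{-\alpha j}(\alpha j)^{j-1}/j!.$$

For $\alpha<1$, its mean is $1/(1-\alpha)$. For $\alpha=1$, it is finite almost surely, and Stirling's formula gives $\mathbb P(B>j)\sim\sqrt{2/(\pi j)}$. For $\alpha>1$, it is infinite with probability $s_\alpha$, the positive root of $s=1-e^{-\alpha s}$. In these three cases, respectively,

$$m_n\uparrow\frac1{1-\alpha},\qquad m_n\sim\sqrt{\frac{8n}{\pi}},\qquad m_n\sim s_\alpha n. \tag{3}$$

## 3. Problem Formulation

This section specifies the policies, the dynamics, and the safety criterion.

### Row-by-row deployment

Time is measured in units of the release interval $\Delta T$. Row $k=0,1,\dots$ is activated at time $k$, and rows $0,\dots,k$ form a connected graph $\mathcal G_k$.

A link created at time $k$ either lies within row $k$ or joins a satellite of row $k$ to an *anchor* in row $k-1$. Links of the second kind are called *anchored*, and their incidence column has $+1$ at the younger end. Each satellite has at most $b\ge1$ anchors. Row widths and links within rows are otherwise arbitrary. Throughout, a *policy* means such a sequence of graphs.

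With the closed-loop matrix $(k_A/k_0)I$ of [1], set

$$\tau=\frac{k_A\Delta T}{k_0}>0,\qquad \alpha=b\tau.$$

### Mismatch propagation

We use the recursion of [1, Lemma 4.1]. Between activations, and after the last one,

$$\dot\rho=-\tau L_{e,k}\rho. \tag{4}$$

A link $e$ created at time $k+1$ with anchor $a$ starts from

$$\rho_e=w_e+\bigl[E_kL_{e,k}^\dagger(I-e^{-\tau L_{e,k}})\rho(k^+)\bigr]_a. \tag{5}$$

A link within a row has no anchor term and starts from $w_e$.

The injected mismatches $w_e$ are jointly Gaussian, with joint covariance at most $\sigma^2I$. This includes the independent injections of [1]. Their mean is a common vector $\mu$ on anchored links and zero on the other links. For the representative timing in [1], $\|\mu\|=\epsilon_2|C_1'|\Delta T$ is the nominal free drift over one interval. Nominal offsets within rows are omitted. Appendix A shows that they change the mean of a new link by at most the diameter of the set of offsets.

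### Safety criterion and amplification

The requirement of [1] is

$$\mathbb P(\|\rho_e\|>r_c)\le\beta\quad\text{for every link }e\text{ at its creation}, \tag{6}$$

where we take $\beta<1/2$. By linearity, an anchored link has mean $K_e\mu$ at its creation, for a scalar *amplification* $K_e$. For fixed $b$ and $\tau$, let $K(N)$ be the largest amplification over all policies with at most $N$ satellites.

## 4. Main Results: Limits of Scalable Release Design

This section first reduces the recursion to the lifetime of a random walk. It then treats the worst case, bounded row width, and established links.

### A lifetime representation of the recursion

Fix a link $e$ created at time $n$ with anchor $a$. A walk $X$ starts at $a$ and runs through the deployment backward. During $(j-1,j)$, it moves on $\mathcal G_{n-j}$ and crosses each incident link at rate $\tau$. At time $j$, it stops if it is in row $n-j$. Denote its lifetime by $T\in\{1,\dots,n\}$.

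**Lemma 4.1 (Moments of a new link).** *For every policy,*

$$K_e=\mathbb ET,\qquad \operatorname{Cov}\rho_e(n^+)\preceq\sigma^2(1+2\tau K_e)I.$$

*Proof.* See Appendix A.

### Worst-case amplification and the scalability threshold

The main theorem gives upper bounds for all policies together with matching constructions.

**Theorem 4.2 (Sharp amplification law).** *Fix $b\ge1$ and $\tau>0$.*

*(a) The supremum of $K_e$ over all policies and anchored links created at time $n$ equals $m_n$.*

*(b) As $N\to\infty$,*

$$
K(N)\sim
\begin{cases}
\dfrac1{1-\alpha},&\alpha<1,\\[3mm]
4\sqrt{\dfrac{\log N}{\pi\log\log N}},&\alpha=1,\\[4mm]
\dfrac{s_\alpha}{\log\frac{\alpha}{\alpha-1}}\,\log N,&\alpha>1.
\end{cases}
$$

*In the first case, $K(N)\le1/(1-\alpha)$ for every $N$.*

*Proof.* Appendix B proves the upper bounds, and Appendix C gives the constructions.

To obtain a hardware requirement, fix a relative dispersion $c\ge0$. Let $\mu_*(N)$ be the supremum of the values $\|\mu\|$ for which (6) holds under every policy with at most $N$ satellites and every error law with $\sigma\le c\|\mu\|$.

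**Corollary 1 (Admissible nominal drift).** *For $N\ge2$,*

$$\frac{r_c}{K(N)+c\chi_\beta\sqrt{1+2\tau K(N)}}\le\mu_*(N)\le\frac{r_c}{K(N)}.$$

*Thus $\inf_N\mu_*(N)>0$ if and only if $b\,k_A\Delta T<k_0$. In that case,*

$$\frac{\|\mu\|}{1-\alpha}+\chi_\beta\,\sigma\sqrt{1+\frac{2\tau}{1-\alpha}}\le r_c \tag{7}$$

*guarantees (6) for every policy and size. Otherwise, $\mu_*(N)\sim r_c/K(N)$.*

*Proof.* Apply (1) and (2) to Lemma 4.1, and use Theorem 4.2. Links within rows are covered because they start with mean zero and covariance at most $\sigma^2I$. ∎

The upper bound on $\mu_*$ concerns the true failure probability. No refinement of the confidence-ball test can remove it.

### Local verification for bounded row width

The extremal policies use rows of very different widths. The next theorem shows that unbounded width is necessary for divergence. A *strip* is a policy whose rows are identical and are joined column by column, as in the simulations of [1].

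**Theorem 4.3 (Bounded width).** *Suppose that all rows have at most $W$ satellites, and let $\tau>0$ be arbitrary.*

*(a) There are $C,c_0>0$, depending only on $W,b,\tau$, such that $K_e\le C$. If two such policies agree on the anchor of $e$ and on the $r$ rows preceding its creation, their amplifications differ by at most $Ce^{-c_0r}$. If the $w_f$ are independent with one common covariance, the two covariance matrices differ in norm by at most $C\sigma^2e^{-c_0r}$.*

*(b) On a strip, $K_e$ converges exponentially fast, as its creation time increases, to a limit satisfying*

$$1+\tau\le K_\infty\le1+\tau+\sqrt{2\tau}.$$

*Proof.* See Appendix D.

### Failure of established links

Criterion (6) examines each link only once. The final theorem quantifies what this can miss.

**Theorem 4.4 (Delayed stretching).** *Let $\alpha<1$. Under every policy with $N$ satellites, every link satisfies*

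$$\|\mathbb E\rho_e(t)\|\le\frac{\sqrt{bN}}{1-\alpha}\|\mu\|$$

*at all times. Conversely, for each integer $R\ge2$, there is a policy with $2R$ rows of $R$ satellites, and at most one anchor per satellite, in which some link at some time satisfies*

$$\|\mathbb E\rho_e(t)\|\ge\frac{\sqrt N}{20}\|\mu\|,\qquad N=2R^2.$$

*Proof.* See Appendix E.

Choose $\mu\ne0$ and $\sigma$ satisfying (7). These policies then satisfy (6) for every $R$. Nevertheless, once $\sqrt N>20r_c/\|\mu\|$, an established link leaves the safe region with probability at least $1/2$.

## 5. Numerical Illustration

This section evaluates the formulas above; no simulation is involved. Take $r_c=1$ m and $\beta=0.01$, as in [1], with $b=1$ and $\|\mu\|=0.1$ m.

| $\tau$ | $\sup_N K(N)$ | Dispersion $\sigma$ certified by (7), approx. |
|---|---|---|
| 0.25 | 4/3 | 0.22 m |
| 0.50 | 2 | 0.15 m |
| 0.80 | 5 | 0.05 m |

For $\tau>0.9$, some policy violates (6) even with $\sigma=0$. Above the threshold, the coefficient of $\log N$ is approximately $0.53$, $1.15$, and $4.45$ for $\alpha=1.5$, $2$, and $5$.

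On a strip with $\tau=8$, the limiting amplification lies between $9$ and $13$. A nominal drift above $1/9$ m is therefore unsafe for a long strip, however precise the release mechanism is.

## 6. Conclusions and Discussions

The convergence observed in [1] holds on strips at every gain. It extends to a requirement that is uniform over all row-by-row policies exactly when $b\,k_A\Delta T<k_0$. Even then, safety at activation does not ensure that links remain safe.

These conclusions concern the linear, unsaturated model with anchors in the preceding row. Theorem 4.2 is a worst-case statement, and its constructions use completely connected rows of rapidly decreasing width. The sharp threshold under a fixed degree limit or a planarity constraint is not determined here.

## Appendices

For a link created at time $n$, define the *depth* of a satellite by $d(v)=n-1-\operatorname{row}(v)$. Call a jump *backward* if it increases depth and *forward* if it decreases depth. The stopping rule gives

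$$d(X_T)=T-1,\qquad d(X_j)\ge j\ \text{ on }\{T>j\}. \tag{8}$$

Write $p_t(v)=\mathbb P(X_t=v,\ T>t)$. Between integer times, $\dot p=-\tau Lp$, where $L$ and $E$ refer to the current graph.

### A. Lifetime Representation (Proof of Lemma 4.1)

The argument is a Feynman–Kac duality. Define the displacement $D$ by $\dot D=-\tau E_k\rho$, with $D_v=0$ when $v$ is activated. Since $E_k$ annihilates the kernel of $L_{e,k}$,

$$E_kL_{e,k}^\dagger(I-e^{-\tau L_{e,k}})\rho(k^+)=\tau\int_k^{k+1}E_k\rho\,dt.$$

An anchor in (5) was activated at time $k$, so its term equals $-D_a(k+1)$. Consequently,

$$\rho=w+E^\top D \tag{9}$$

holds for each link at its creation, and (4) preserves it. In particular, $\dot D=-\tau(Ew+LD)$. Between integer times,

$$\frac{d}{dt}\,p_t^\top D(n-t)=\tau p_t^\top Ew.$$

Stopping at time $j$ does not change this pairing, because $D(n-j)$ vanishes on row $n-j$. The pairing starts at $D_a(n)$ and ends at zero. Therefore

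$$\rho_e(n^+)=w_e+\sum_fJ_fw_f,\qquad J=\tau\int_0^nE^\top p_t\,dt, \tag{10}$$

where absent links contribute zero to the integrand.

The coefficient $J_f$ is the expected signed number of crossings of $f$ from its $+1$ end. Its sum over anchored links is $\mathbb E\,d(X_T)=\mathbb ET-1$. Taking means in (10) gives $K_e=\mathbb ET$.

Next, $\frac d{dt}\|p_t\|^2=-2\tau\|E^\top p_t\|^2$, and stopping only decreases $\|p_t\|$. For $\ell>0$, Cauchy–Schwarz gives

$$\Bigl\|\tau\int_t^{t+\ell}E^\top p_u\,du\Bigr\|\le\sqrt{\frac{\tau\ell}2}\,\|p_t\|\le\sqrt{\frac{\tau\ell}2}\;\mathbb P(T>t).$$

Summing over $t=0,\ell,2\ell,\dots$ yields $\|J\|\le\sqrt{\tau\ell/2}\,(1+\mathbb ET/\ell)$. The choice $\ell=\mathbb ET$ gives $\|J\|^2\le2\tau\mathbb ET$. The covariance bound follows from (10). ∎

If nominal offsets $o_v$ are added, (10) telescopes. The mean of the new link $(v,a)$ changes by $o_v-\mathbb Eo_{X_T}$, as asserted in Section 3.

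### B. Universal Bounds (Proof of Theorem 4.2, Upper Bounds)

**(1) Comparison with a Poisson process.** Backward jumps have rate at most $\alpha$. They can therefore be generated by thinning a rate-$\alpha$ Poisson process $\Pi$. Then $d(X_t)\le\Pi(t)$, and (8) gives $T\le\min(B,n)$. This proves the upper bound in (a), and also in (b) for $\alpha<1$.

**(2) A tail bound in terms of width.** We use Davies's exponential-weight method [7] with an exponent close to one. The underlying principle, that speed requires volume, is that of the Varopoulos–Carne bound [8] and of the sharp speed–entropy inequalities on groups [9].

Suppose all rows have at most $W$ satellites. For $0<\varepsilon\le1$ and $\eta>0$, define

$$S(t)=\sum_ve^{\varepsilon\eta d(v)}p_t(v)^{1+\varepsilon},\qquad
\kappa=\max_{0\le z\le1}(1-z)\bigl((e^\eta z)^\varepsilon-1\bigr)\ge0.$$

Stopping and links within rows can only decrease $S$. A link from $u$ to its anchor $v$ contributes

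$$(1+\varepsilon)\tau e^{\varepsilon\eta d(u)}\,(p(u)-p(v))\bigl(e^{\varepsilon\eta}p(v)^\varepsilon-p(u)^\varepsilon\bigr)$$

to $\dot S$. This is nonpositive when $p(v)\ge p(u)$. Otherwise, setting $z=p(v)/p(u)$ bounds it by $(1+\varepsilon)\tau\kappa e^{\varepsilon\eta d(u)}p(u)^{1+\varepsilon}$.

Each $u$ has at most $b$ anchors and $S(0)=1$, so $S(j)\le e^{(1+\varepsilon)\alpha\kappa j}$. By (8) and Hölder's inequality,

$$\mathbb P(T>j)\le S(j)^{\frac1{1+\varepsilon}}\Bigl(\sum_{d(v)\ge j}e^{-\eta d(v)}\Bigr)^{\frac\varepsilon{1+\varepsilon}}
\le\Bigl(\frac{We^{-jH}}{1-e^{-\eta}}\Bigr)^{\frac\varepsilon{1+\varepsilon}}, \tag{11}$$

where $H=\eta-\alpha(1+\varepsilon)\kappa/\varepsilon$.

**(3) The exponent for $\alpha>1$.** Put $h=\log\frac\alpha{\alpha-1}$ and $\eta=h+\frac1{\alpha-1}$. The function $(1-z)(\eta+\log z)$ is concave, and its derivative vanishes at $z=1-1/\alpha$. Its maximum is therefore $1/(\alpha(\alpha-1))$.

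Since $e^{\varepsilon y}-1\le\varepsilon ye^{\varepsilon\eta}$ for $0\le y\le\eta$, we obtain

$$H\ge\eta-\frac{(1+\varepsilon)e^{\varepsilon\eta}}{\alpha-1}=h-O(\varepsilon). \tag{12}$$

**(4) The exponent for $\alpha=1$.** Put $\gamma=\sqrt\varepsilon$ and $\eta=1/\gamma$. Only values $y=\gamma+\varepsilon\log z\in[0,\gamma]$ matter in $\kappa$, and for these $e^y-1\le y+\varepsilon$. Hence

$$\kappa\le\varepsilon+\gamma+\max_{0<z\le1}\bigl(-\gamma z+\varepsilon\log z-\varepsilon z\log z\bigr)\le\gamma+\varepsilon\log\gamma+\varepsilon.$$

The last step uses $-\gamma z+\varepsilon\log z\le\varepsilon(\log\gamma-1)$ and $-z\log z\le1$. Also $\kappa\le e^\gamma-1\le2$, so

$$H\ge\tfrac12\log(1/\varepsilon)-3. \tag{13}$$

**(5) Summation.** Take $W=N$, $\Lambda=\log N$, and $\varepsilon=(\log\Lambda)^2/\Lambda$. Let $H_0$ be the lower bound in (12) or (13). Thus $H_0\sim h$ or $H_0\sim\frac12\log\Lambda$, respectively.

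Fix $\delta>0$ and set $j_0=\lceil(1+\delta)\Lambda/H_0\rceil$. Summing the geometric bound (11) gives

$$\sum_{j\ge j_0}\mathbb P(T>j)=O\bigl(\Lambda e^{-\delta(\log\Lambda)^2/2}\bigr)=o(1),$$

uniformly over policies. Since $T\le B$, it follows that $K(N)\le m_{j_0}+o(1)$. Apply (3), and then let $\delta\downarrow0$. ∎

### C. Tapered Policies (Proof of Theorem 4.2, Lower Bounds)

**(1) Construction.** Let $Q\ge\max(b,2)$ be an integer. Choose widths

$$Q=W_0\le W_1\le\dots\le W_{n-1},$$

indexed by depth, and put $W_{-1}=0$. Each row is a complete graph. For $d\ge1$, satellite $i$ at depth $d-1$ has the anchors $b(i-1)+1,\dots,bi$ at depth $d$, with indices modulo $W_d$. Row $n$ is a single satellite attached by the link $e$.

Outside row $0$, backward jumps occur at exactly the points of $\Pi$. Let $F_t$ count the forward jumps up to time $t$.

**(2) Forward jumps.** Let $q_v$ count the satellites of $\mathcal G_{n-1}$ anchored at $v$. Its average at depth $d$ is $\bar q_d=bW_{d-1}/W_d$. The cyclic assignment gives $|q_v-\bar q_d|\le1$ and $q_v\le b$. Define

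$$\varphi(v)=\frac{q_v-\bar q_{d(v)}}{W_{d(v)}}.$$

Then $|\varphi|\le1/Q$ and $\varphi(X_0)=0$.

Consider the drift of $F_t+\varphi(X_t)$ at a satellite $v$ of depth $d$. The count $F_t$ contributes at most $\tau q_v$. Jumps within the row contribute exactly $-\tau(q_v-\bar q_d)$. Jumps between rows have total rate at most $2\alpha$ and change $\varphi$ by at most $2/Q$. Therefore, for $t\le T$,

$$F_t\le\int_0^t\Bigl(\alpha\frac{W_{d(X_u)-1}}{W_{d(X_u)}}+\frac{4\alpha}Q\Bigr)du+M_t+\frac1Q, \tag{14}$$

where $M$ is a mean-zero martingale stopped at $T$.

Its jumps between rows have size at most $2$. Its jumps within a row have size at most $2/W_d$ and rate at most $\tau W_d$. Thus $\mathbb EM_t^2\le10\alpha t$.

**(3) Part (a), and part (b) for $\alpha\le1$.** Take $W_d=Q^{d+1}$. By (14) and $\mathbb ET\le m_n$,

$$\mathbb EF_T\le(5\alpha m_n+1)/Q.$$

After time $T$, let $B_1,B_2,\dots$ be the successive times needed for $\Pi(j)-j$ to descend one further unit. These can be taken to be independent copies of $B$, independent of the history up to $T$. We claim that

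$$\min(B,n)-T\le\sum_{i=1}^{F_T}\min(B_i,n).$$

If row $0$ was not visited, (8) gives $\Pi(T)-T=F_T-1$, so $B=T+\sum_{i\le F_T}B_i$. If it was visited, the walk returned from depth $n-1$ to depth $T-1$, so $F_T\ge n-T$. The claim holds in both cases.

Taking expectations gives

$$K_e\ge m_n\Bigl(1-\frac{5\alpha m_n+1}Q\Bigr). \tag{15}$$

Letting $Q\to\infty$ proves (a). With (3), it also proves (b) for $\alpha<1$.

For $\alpha=1$, take $Q=\lceil\sqrt n\log n\rceil$. Then (15) gives $K_e\ge(1-o(1))\sqrt{8n/\pi}$. The policy has at most $2Q^n+1$ satellites. The largest $n$ for which this is at most $N$ satisfies $n\sim2\log N/\log\log N$. Substitution gives the stated constant.

**(4) Part (b) for $\alpha>1$.** Fix $g>\alpha/(\alpha-1)$, and put $\delta=\alpha(1-1/g)-1>0$. Choose $Q\ge g$ with $4\alpha/Q\le\delta/2$. For large $n$, set

$$
W_d=\begin{cases}
Q^{d+1},&0\le d\le Q,\\
\lceil gW_{d-1}\rceil,&Q<d<n-1,\\
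n^2W_{n-2},&d=n-1.
\end{cases}
$$

Every ratio $W_{d-1}/W_d$ is at most $1/g$. For fixed $Q$ and $g$, the policy has $O(n^2g^n)$ satellites.

Fix an integer $\ell\ge1$. The event $\{T<n\}$ is covered by three cases.

*Case 1: $T\le\ell$.* On $\{\Pi(\ell)\le Q\}$, the depth stays at most $Q$ until time $\ell$. Hence (14) gives

$$\mathbb EF_{T\wedge\ell}\le\frac{5\alpha\ell+1}Q+\alpha\ell\,\mathbb P(\Pi(\ell)>Q).$$

If $T\le\ell$, $F_T=0$, and $\Pi(\ell)\le Q$, then $B=T<\infty$. This case therefore has probability at most $1-s_\alpha+o(1)$ as $Q\to\infty$, uniformly for $n>Q+1$.

*Case 2: $T>\ell$, and row $0$ is not visited.* By (8) and (14),

$$\Pi(T)=T-1+F_T\le(\alpha-\delta/2)T+M_T.$$

The martingale $Z_t=\Pi(t\wedge T)-\alpha(t\wedge T)-M_t$ thus satisfies $Z_T\le-\delta T/2$. Moreover, $\mathbb EZ_t^2\le22\alpha t$. Doob's inequality on dyadic intervals bounds the probability by

$$\sum_{i\ge0}\frac{22\alpha\,2^{i+1}\ell}{(\delta2^i\ell/2)^2}=O\Bigl(\frac{\alpha}{\delta^2\ell}\Bigr).$$

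*Case 3: row $0$ is visited, and $T<n$.* The walk must then leave row $0$. For a walk confined to this complete graph, the expected value of $q$ after time $t$ is at most $b/n^2+e^{-\tau W_{n-1}t}$. The exit rate is at most $\tau q$. Integrating over $[0,n]$ bounds the probability of an exit by $\alpha/n+1/W_{n-1}$.

Given $\zeta>0$, choose first $\ell$ and then $Q$ large. For all sufficiently large $n$, the three cases give $\mathbb P(T=n)\ge s_\alpha-\zeta$, and hence $K_e\ge(s_\alpha-\zeta)n$.

For large $N$, the choice $n=\lfloor(\log N-3\log\log N)/\log g\rfloor$ uses at most $N$ satellites. Consequently,

$$\liminf_{N\to\infty}\frac{K(N)}{\log N}\ge\frac{s_\alpha-\zeta}{\log g}.$$

Let $\zeta\downarrow0$ and $g\downarrow\alpha/(\alpha-1)$. ∎

### D. Bounded Width (Proof of Theorem 4.3)

**(1) Locality.** Constants in this step depend only on $W,b,\tau$. The derivation of (11) remains valid with $\alpha$ replaced by $\max(\alpha,2)$. A fixed small $\varepsilon$ in (12) then gives $\mathbb P(T>j)\le Ce^{-c_0j}$. In particular, $K_e$ is bounded.

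Couple the walks of the two policies until they stop or reach depth $r-1$. With $j=\lfloor r/(4\alpha)\rfloor$, the probability of reaching that depth is at most

$$\mathbb P(T>j)+\mathbb P(\Pi(j)\ge r-1)\le Ce^{-c_0j}+e^{1-r/2}.$$

All degrees are at most $3W$, and both lifetimes have exponential tails. The total numbers of jumps therefore have bounded second moments.

Let $J,J'$ be the two vectors of expected crossings, extended by zero to a common set of links. After adjusting the constants, Cauchy–Schwarz gives

$$\|J\|_1,\ \|J'\|_1\le C,\qquad\|J-J'\|_1\le Ce^{-c_0r}.$$

By (10), the amplification is $1+\sum_{f\text{ anchored}}J_f$. For independent errors with common covariance $\Sigma_w$, the covariance is $(1+\|J\|^2)\Sigma_w$. This proves (a) and the convergence in (b).

**(2) The limit on a strip.** Let $Y_t$ be the number of rows by which the walk lies behind the youngest remaining row. In the limit $n\to\infty$, it moves on $\{0,1,\dots\}$ at rate $\tau$ to each neighbor. At an integer time, it stops if $Y=0$ and otherwise decreases by one. The uniform exponential tail justifies passing to this limit in $\mathbb ET$.

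Put $u_t(i)=\mathbb P(Y_t=i,\ T>t)$. Depth has drift $\tau$ when $Y=0$ and drift zero otherwise, so

$$K_\infty-1=\tau\int_0^\infty u_t(0)\,dt.$$

The sequence $u_t(i)$ is nonincreasing in $i$. Indeed, its successive differences solve the heat equation with zero boundary value, and the shift at integer times preserves their sign.

It follows that $u_t(0)$ is nonincreasing between integers. At an integer, $u_{j^+}(0)=u_{j^-}(1)\le u_{j^-}(0)=\mathbb P(T=j)$. Thus

$$\int_j^{j+1}u_t(0)\,dt\le\mathbb P(T=j)\le\int_{j-1}^ju_t(0)\,dt.$$

Summing over $j\ge1$ gives $\tau\le K_\infty-1\le\tau+\mathbb EY_{1^-}$.

Finally, $Y_{1^-}$ has the law of $|V+\frac12|-\frac12\le|V|$, where $V$ is the unrestricted walk on $\mathbb Z$ at time one. Since $\mathbb EV^2=2\tau$, we have $\mathbb EY_{1^-}\le\sqrt{2\tau}$. ∎

### E. Delayed Stretching (Proof of Theorem 4.4)

**(1) Upper bound.** The quantity $\sum_e\|\mathbb E\rho_e\|^2$ is nonincreasing under (4). Each anchored link adds at most $\|\mu\|^2/(1-\alpha)^2$ at its creation, and the other links add zero. There are at most $bN$ anchored links, which gives the bound.

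**(2) Construction.** That linear consensus can stretch a link is known qualitatively [10]. Here the stretching must arise from the release process itself.

Use $2R$ rows and $R$ columns. Each row is a star centered in the first column. Join consecutive rows column by column, with one exception: rows $R-1$ and $R$ are joined only at their centers $o$ and $v$. The link $e=(v,o)$ separates the swarm into two halves of $R^2$ satellites.

By (9), $\mathbb E\rho=(E^\top x)\mu$, where each scalar $x_u$ starts at the row number of $u$ and $\dot x=-\tau Lx$. Thus $0\le x_u\le2R-1$. After the last activation, the average of $x$ is $\bar x=R-\frac12$.

**(3) Relaxation time.** We use the path method [11]. Join each satellite to the endpoint of $e$ in its own half, first along its column and then along at most one star link. These paths have length at most $R$, and each link lies on at most $R$ of them.

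For any vector $y$, Cauchy–Schwarz along these paths gives

$$\sum_u\Bigl(y_u-\frac{y_v+y_o}2\Bigr)^2\le2R^2\sum_{f\ne e}(E^\top y)_f^2+R^2(y_v-y_o)^2\le2R^2\,y^\top Ly.$$

The spectral gap of the final graph is therefore at least $1/(2R^2)$. At time $t_*=2R-1+4R^2/\tau$, it follows that

$$\|x(t_*)-\bar x\mathbf 1\|\le\sqrt2\,R^2e^{-2}.$$

**(4) Transfer across the link.** Let $U(t)$ be the sum of $x$ over the older half. When $e$ is created, $U(R)=R^2(R-1)/2$. The centered indicator of this half has norm $R/\sqrt2$, so $U(t_*)\ge R^2\bar x-e^{-2}R^3$.

Only $e$ joins the two halves. Hence

$$\tau\int_R^{t_*}(x_v-x_o)\,dt=U(t_*)-U(R)\ge\bigl(\tfrac12-e^{-2}\bigr)R^3.$$

Since $\tau<1$, we have $\tau(t_*-R)\le5R^2$. At some time, therefore,

$$x_v-x_o\ge\frac{\frac12-e^{-2}}5\,R\ge\frac{\sqrt N}{20}.\qquad∎$$
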